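# Branching projection algorithms for multiple-sets split feasibility with weakly closed sets in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple-sets split feasibility problem without convexity. The sets need only be weakly sequentially closed, and an output set may be any closed set if its operator is compact. The separating half-space of the convex theory is replaced by a finite union of half-spaces, called a cut. Cuts exist in every reflexive space, and we construct them for finite unions of convex sets, compact operators and sparsity constraints. Given cuts and a consistent problem, we prove two global convergence theorems. In a smooth and uniformly convex space, our first algorithm approaches in norm the set of solutions nearest to the starting point. In a reflexive, strictly convex space with the Kadec–Klee property, our second algorithm converges strongly, without any uniqueness assumption, to a solution that is nearest up to a prescribed tolerance. For deterministic methods, this tolerance cannot in general be removed, nor can cuts be replaced by metric projections.

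**Keywords.** Split feasibility problem; Nonconvex set; Hybrid projection method; Disjunctive cut; Strong convergence.

## 1. Introduction

Given two sets $C$, $Q$ and a linear operator $A$, the split feasibility problem of Censor and Elfving [7] asks for a point $x\in C$ with $Ax\in Q$. We are concerned with its multiple-sets version (MSSFP), which goes back to [8]. Let $X$ and $Y$ be real Banach spaces, let $A_i:X\to Y$ be bounded linear operators, and let $C_i\subseteq X$ and $Q_i\subseteq Y$ be nonempty closed sets. One seeks a point of

$$\mathscr S=\{x\in X:\ x\in C_i,\ A_ix\in Q_i,\ i=1,\dots,m\}. \tag{1.1}$$

The problem is called consistent if $\mathscr S\neq\emptyset$.

For convex sets the theory is well developed. Byrne's CQ algorithm [6] was carried over to Banach spaces by Schöpfer, Schuster and Louis [20]. Strongly convergent methods were given by Takahashi [22, 23], Wang [26], and Al-Homidan, Ali and Suleiman [1]; see also [4]. The closest result to ours is due to Wang [27], whose self-adaptive algorithm is a Haugazeau-type [13] iteration

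$$x_{n+1}=P_{H_n\cap E(x_n)}(x_0),\qquad E(x)=\{z\in X:\langle J_X(x-x_0),z-x\rangle\ge0\}. \tag{1.2}$$

Here $H_n\supseteq\mathscr S$ is a half-space computed from the metric projections onto the $C_i$ and $Q_i$. Theorem 4.2 of [27] states that $x_n\to P_{\mathscr S}(x_0)$ for every consistent problem with convex sets, provided that $X$ is smooth and uniformly convex and $Y$ is smooth, reflexive and strictly convex.

Convexity excludes sparsity, rank, quantization and phaseless constraints. For nonconvex sets, the convergence theorems for projection methods known to us are of three kinds: local convergence [11, 18], convergence to stationary points in finite dimensions [9, 12], and global convergence under conditions of restricted isometry type [5, 14]. Complete search in Hilbert space, under regularity assumptions, is used in [15] to approximate globally optimal values.

Our purpose is to remove convexity from Wang's theorem while keeping strong convergence from every starting point. We assume only the following.

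**(A)** Each $C_i$ is weakly sequentially closed. For each $i$, either $Q_i$ is weakly sequentially closed or $A_i$ is compact.

Closed convex sets satisfy (A). We replace $H_n$ in (1.2) by a *cut*, that is, by finitely many half-spaces which together cover the solutions in a ball and stay away from the current point. Given a rule that supplies cuts, we obtain the following results for consistent problems. None of them needs an error bound or a constraint qualification.

1. If $X$ is smooth and uniformly convex, a branching form of (1.2) approaches the set of nearest solutions in norm. It converges strongly whenever the nearest solution is unique, which holds for a residual set of starting points (Theorem 4.1). For convex sets we recover Wang's iterates and theorem.
2. If $X$ is reflexive, strictly convex and has the Kadec–Klee property, then for every $\eta>0$ a second algorithm converges strongly to a solution $x^*$ with $\|x^*-x_0\|\le d(x_0,\mathscr S)+\eta$. No uniqueness is needed (Theorem 4.2).
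3. Already in Hilbert space, no deterministic method achieves $\eta=0$ on all problems, and none solves all problems satisfying (A) from metric projections alone (Propositions 5.1 and 5.2).

Two limitations should be stated. Under (A) alone, our existence proof for cuts is a compactness argument, and concrete constructions are given only for the classes in Section 3. Also, global convergence is expensive. If $X$ is $p$-uniformly convex and cuts have at most $N\ge2$ members, our bound for reaching residual $\varepsilon$ is $N^{O(\varepsilon^{-p})}$ steps. It does not depend on the dimension, nor on $m$ when cuts come from a most violated constraint. Proposition 5.3 shows that in $\ell^p$, for $p\ge2$ and $N\ge3$, no deterministic method using such cuts has a smaller order of exponent.

Several ideas are borrowed. Branching on unions of half-spaces comes from disjunctive programming [3], and bounding the depth of a search tree by the growth of a radius comes from [2]. The second algorithm applies iterative deepening [17] at every node. It was suggested by the selection theorems of Jayne and Rogers [16], in which norm convergence is obtained one scale at a time. Section 5 uses resisting oracles in the sense of [19].

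## 2. Preliminaries

NOTATION: We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The distance from $x$ to $D$ is $d(x,D)$, with $d(x,\emptyset)=\infty$. The starting point $x_0\in X$ is fixed, and

$$B_R=\{z\in X:\|z-x_0\|\le R\},\qquad B_\infty=X,\qquad d_0=d(x_0,\mathscr S).$$

A half-space is a set $\{z:\langle g,z\rangle\le\alpha\}$ with $g\in X^*$. We allow $g=0$.

**Definition 2.1.** Let $X$ be a Banach space.

(1) Put $\delta_X(t)=\inf\{1-\|a+b\|/2:\ \|a\|,\|b\|\le1,\ \|a-b\|\ge t\}$. The space is *uniformly convex* if $\delta_X>0$ on $(0,2]$, and *$p$-uniformly convex* if $\delta_X(t)\ge\kappa t^p$ for some $\kappa>0$, where $p\ge2$.

(2) $X$ has the *Kadec–Klee property* if $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$.

(3) $X$ is *smooth* if for each $x$ there is exactly one $J_Xx\in X^*$ with $\langle J_Xx,x\rangle=\|x\|^2=\|J_Xx\|^2$.

In a reflexive and strictly convex space, each nonempty closed convex set $D$ contains a unique point $P_Dx$ nearest to $x$.

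**Lemma 2.1.** [10] *A uniformly convex Banach space is reflexive, strictly convex and has the Kadec–Klee property. In such a space, if $\|a_n\|$, $\|b_n\|$ and $\|a_n+b_n\|/2$ have the same finite limit, then $\|a_n-b_n\|\to0$.*

**Lemma 2.2.** [10, 20] *Let $X$ be smooth, reflexive and strictly convex, let $D$ be closed and convex, and let $y\in D$. Then $y=P_Dx$ if and only if $\langle J_X(x-y),z-y\rangle\le0$ for all $z\in D$. In particular, $w=x-P_Dx$ satisfies $\langle J_Xw,x-z\rangle\ge\|w\|^2$ for all $z\in D$.*

For the half-spaces in (1.2), this gives

$$P_{E(x)}(x_0)=x,\qquad D\subseteq E(P_Dx_0). \tag{2.1}$$

**Lemma 2.3.** [21] *Let $D$ be a nonempty closed subset of a uniformly convex Banach space. The points having exactly one nearest point in $D$ form a residual set.*

The next lemma is a standard variant of Tsukada's theorem [25].

**Lemma 2.4.** *Let $X$ be reflexive and strictly convex with the Kadec–Klee property. Let $\{D_k\}$ be a decreasing sequence of closed convex sets with $\sup_kd(x_0,D_k)<\infty$. Then $D=\bigcap_kD_k$ is nonempty. If $\{y_n\}$ lies eventually in each $D_k$ and $\limsup_n\|y_n-x_0\|\le d(x_0,D)$, then $y_n\to P_Dx_0$. In particular, $P_{D_k}x_0\to P_Dx_0$.*

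*Proof.* The bounded sequence $\{P_{D_k}x_0\}$ has a weak cluster point, which lies in every $D_k$. Hence $D\ne\emptyset$. Every subsequence of $\{y_n\}$ has a further subsequence $y_{n_j}\rightharpoonup y$. Then $y\in D$ and

$$d(x_0,D)\le\|y-x_0\|\le\liminf_j\|y_{n_j}-x_0\|\le\limsup_j\|y_{n_j}-x_0\|\le d(x_0,D).$$

Thus $y=P_Dx_0$, and the Kadec–Klee property gives $y_{n_j}\to y$. □

## 3. Reformulation of the MSSFP by cuts

A *constraint* is one of the $2m$ pairs $(I,C_i)$, $(A_i,Q_i)$. Define

$$f(x)=\max_{1\le i\le m}\max\{d(x,C_i),\,d(A_ix,Q_i)\},\qquad L=\max\{1,\|A_1\|,\dots,\|A_m\|\}.$$

The residual $f$ is $L$-Lipschitz, and $\mathscr S=\{f=0\}$. The set of nearest solutions is $\mathscr N=\mathscr S\cap B_{d_0}$.

**Lemma 3.1.** *Assume (A), and let $y_n\rightharpoonup y$. If $(A,Q)$ is a constraint and $d(Ay_n,Q)\to0$, then $Ay\in Q$. Hence $f(y_n)\to0$ implies $y\in\mathscr S$. If $X$ is reflexive and $\mathscr S\ne\emptyset$, then $\mathscr N\neq\emptyset$.*

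*Proof.* Choose $q_n\in Q$ with $\|Ay_n-q_n\|\to0$. Then $q_n\rightharpoonup Ay$, and the convergence is strong if $A$ is compact. In both cases of (A) we get $Ay\in Q$. For the last claim, take a weak cluster point of a sequence in $\mathscr S$ whose distance to $x_0$ tends to $d_0$. □

**Definition 3.1.** A *cut rule* with constant $c>0$ assigns to each $x\in X$ and $0<R<\infty$ a finite, possibly empty, family $\mathcal H(x,R)$ of half-spaces such that

**(H1)** every point of $\mathscr S\cap B_R$ lies in some $H\in\mathcal H(x,R)$;

**(H2)** $\|x-z\|\ge c\,f(x)$ whenever $z\in H\in\mathcal H(x,R)$.

The rule is *global* if it is also defined, with these properties, for $R=\infty$.

Our algorithms do not use the value of $c$. By (H2), a point outside $\mathscr S$ lies in no member of its own cut. Hence

$$\mathscr S\cap B_R=B_R\cap\bigcap_{x\in X}\ \bigcup_{H\in\mathcal H(x,R)}H. \tag{3.1}$$

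The right side is weakly closed, so a cut rule can exist only if $\mathscr S$ is weakly sequentially closed. In the other direction we have the following.

**Lemma 3.2.** *If $X$ is reflexive and (A) holds, there is a cut rule with $c=1/(2L)$.*

*Proof.* If $f(x)=0$, take $\mathcal H(x,R)=\{X\}$. Otherwise let $(A,Q)$ be a most violated constraint, so that $\rho:=d(Ax,Q)=f(x)>0$. The set $T=\{z\in B_R:Az\in Q\}$ is weakly compact by Lemma 3.1 and the Eberlein–Šmulian theorem. Every $z\in T$ satisfies $\|A(x-z)\|\ge\rho$. Therefore the weakly open sets $\{z:\langle A^*y^*,x-z\rangle>\rho/2\}$, with $\|y^*\|\le1$, cover $T$. Let $y_1^*,\dots,y_N^*$ give a finite subcover, and put

$$H_l=\{z:\langle A^*y_l^*,x-z\rangle\ge\rho/2\},\qquad l=1,\dots,N. \tag{3.2}$$

Then (H1) holds, and $z\in H_l$ implies $\rho/2\le L\|x-z\|$. □

We now give concrete cuts. In Examples 3.1–3.3, $(A,Q)$ is again a most violated constraint and $\rho=f(x)>0$. Different constraints of one problem may be treated by different examples.

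**Example 3.1** (Finite unions). Let $Q=Q^1\cup\dots\cup Q^N$, where the $Q^l$ are nonempty closed convex subsets of a smooth, reflexive, strictly convex space with duality mapping $J$. Put $w_l=Ax-P_{Q^l}Ax$ and

$$H_l=\{z:\langle A^*Jw_l,x-z\rangle\ge\|w_l\|^2\}. \tag{3.3}$$

By Lemma 2.2, $Az\in Q^l$ implies $z\in H_l$. Moreover, $z\in H_l$ implies $L\|x-z\|\ge\|w_l\|\ge\rho$. This cut is global, with $c=1/L$. A phaseless measurement $|\langle a,x\rangle|=b$ is an instance with $N=2$.

**Example 3.2** (Compact operators). Let $A$ be compact and $Q$ an arbitrary closed set. Since $A^*$ is compact, there are $y_1^*,\dots,y_N^*$ in the dual unit ball such that every $A^*y^*$ with $\|y^*\|\le1$ is within $\rho/(2R+2\|x-x_0\|)$ of some $A^*y_l^*$. If $z\in B_R$ and $Az\in Q$, then

$$\max_l\langle A^*y_l^*,x-z\rangle\ge\|A(x-z)\|-\rho/2\ge\rho/2.$$

Thus (3.2) is a cut. It uses $Q$ only through the number $d(Ax,Q)$.

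**Example 3.3** (Sparsity). Let $Q\subseteq\ell^p$, $1<p<\infty$, be the weakly closed set of vectors with at most $s$ nonzero coordinates. List the nonzero coordinates of $Ax$ by decreasing modulus $a_1\ge a_2\ge\cdots$, with $a_j=0$ after the list ends. Distribute them cyclically into disjoint blocks $I_1,\dots,I_{s+1}$, and let $w_l$ be the restriction of $Ax$ to $I_l$. Then

$$\|w_l\|^p\ge\sum_{k\ge1}a_{k(s+1)}^p\ge\frac1{s+1}\sum_{j>s}a_j^p=\frac{\rho^p}{s+1}.$$

If $Az\in Q$, then $Az$ vanishes on some $I_l$. Since $Jw_l$ is supported in $I_l$, we get $\langle Jw_l,Ax-Az\rangle=\|w_l\|^2$. Hence (3.3), with these $w_l$, is a global cut with $s+1$ members and $c=(s+1)^{-1/p}/L$.

**Example 3.4** (Wang's half-space). Let all sets be convex, and let $X$ and $Y$ be smooth, reflexive and strictly convex. For each constraint put $w=Ax-P_QAx$. Summing over the $2m$ constraints, define

$$g=\sum A^*Jw,\qquad H=\Big\{z:\langle g,x-z\rangle\ge\sum\|w\|^2\Big\}.$$

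Lemma 2.2 gives $\mathscr S\subseteq H$. Since $\|g\|^2\le2mL^2\sum\|w\|^2$, the family $\{H\}$ is a global cut with $c=1/(L\sqrt{2m})$. This is the half-space of [27, Algorithm 4.2].

**Remark 3.1.** Consistent problems with infinitely many constraints and $\sup_i\|A_i\|<\infty$ are also covered. Define $f$ as a supremum, and in Lemma 3.2 and Examples 3.1–3.3 use a constraint with $\rho\ge f(x)/2$. This halves $c$, and the proofs of Theorems 4.1 and 4.2 are unchanged.

## 4. Algorithms for the nonconvex MSSFP

Throughout this section (A) holds and a cut rule is given. Nothing further is required of $Y$. The first algorithm keeps a finite list of points, and each of its projections is onto an intersection of two half-spaces.

**Algorithm 4.1.** Choose $x_0\in X$ and $R>0$, where $R=\infty$ is allowed if the rule is global. Start with the list whose only entry is $x_0$. At step $n=0,1,\dots$, proceed as follows.

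1. Remove from the list an entry nearest to $x_0$, and call it $x_n$.
2. For each $H\in\mathcal H(x_n,R)$ such that $H\cap E(x_n)$ meets $B_R$, add the entry $P_{H\cap E(x_n)}(x_0)$. We call it a *child* of $x_n$.
3. If the list is empty, double $R$ and restart with the single entry $x_0$.

**Lemma 4.1.** *Let $X$ be smooth, reflexive and strictly convex, and let the MSSFP be consistent. Then Algorithm 4.1 restarts only while $R<d_0$, and hence finitely often. Moreover, $\|x_n-x_0\|\le d_0$ for all $n$, and $\|x_n-x_0\|$ is nondecreasing after the last restart.*

*Proof.* We claim that the half-spaces $E(y)$, with $y$ in the list, cover $\mathscr S\cap B_R$. This is true at each start, since $E(x_0)=X$. When $x_n$ is removed, consider $z\in\mathscr S\cap B_R\cap E(x_n)$. By (H1), $z$ lies in some $H\in\mathcal H(x_n,R)$. The child $y=P_{H\cap E(x_n)}(x_0)$ is therefore added, and $z\in E(y)$ by (2.1). This proves the claim.

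Suppose that $R\ge d_0$, and take $z\in\mathscr N$. The list always contains some $y$ with $z\in E(y)$, and (2.1) gives $\|y-x_0\|\le d_0$. So no restart occurs and $\|x_n-x_0\|\le d_0$. If $R<d_0$, the same bound holds because all entries lie in $B_R$.

Finally, the children of $x_n$ lie in $E(x_n)$, so they are at least as far from $x_0$ as $x_n$ is. The same is true of the remaining entries, by the choice of $x_n$. □

**Theorem 4.1.** *Let $X$ be smooth and uniformly convex. Assume that the MSSFP is consistent and satisfies (A), and let $\{x_n\}$ be generated by Algorithm 4.1 with any cut rule.*

(i) *We have $f(x_n)\to0$ and $d(x_n,\mathscr N)\to0$, and $\{x_n\}$ is relatively compact in norm.*

(ii) *If the nearest solution is unique, then $\{x_n\}$ converges strongly to it. This is the case for a residual set of starting points, and for every starting point if $\mathscr S$ is convex.*

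(iii) *Suppose that $\delta_X(t)\ge\kappa t^p$, that every cut has at most $N$ members, and that initially $R\ge d_0$. Then, for each $\varepsilon>0$, we have $f(x_n)\le\varepsilon$ for some*

$$n\le\sum_{k=1}^hN^k,\qquad\text{where}\quad h=\Big\lfloor\frac1\kappa\Big(\frac{d_0}{c\,\varepsilon}\Big)^p\Big\rfloor .$$

*Proof.* (i) By Lemma 4.1 we may discard the steps before the last restart. Then $t_n=\|x_n-x_0\|$ increases to a limit $t\le d_0$. For $n\ge1$, the entry $x_n$ is a child of some $x_{\pi(n)}$ with $\pi(n)<n$. Each step creates finitely many entries, and each entry is removed at most once. Hence $\pi(n)\to\infty$.

Both $x_n$ and $x_{\pi(n)}$ lie in the convex set $E(x_{\pi(n)})$. By (2.1),

$$t_{\pi(n)}\le\Big\|\frac{x_n+x_{\pi(n)}}2-x_0\Big\|\le t_n. \tag{4.1}$$

Lemma 2.1 now gives $\|x_n-x_{\pi(n)}\|\to0$. Since $x_n$ lies in a member of the cut at $x_{\pi(n)}$, condition (H2) yields

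$$c\,f(x_{\pi(n)})\le\|x_n-x_{\pi(n)}\|. \tag{4.2}$$

Consequently $f(x_n)\le(L+1/c)\|x_n-x_{\pi(n)}\|\to0$.

Every subsequence of $\{x_n\}$ has a further subsequence $x_{n_j}\rightharpoonup x^*$. By Lemma 3.1, $x^*\in\mathscr S$, so

$$d_0\le\|x^*-x_0\|\le t\le d_0.$$

Thus $x^*\in\mathscr N$, and $x_{n_j}\to x^*$ by the Kadec–Klee property. This proves (i).

(ii) This follows from (i), Lemma 2.3 and strict convexity.

(iii) We may assume $d_0>0$. There are no restarts. Put $M=\sum_{k=1}^hN^k$, and suppose that $f(x_n)>\varepsilon$ for all $n\le M$. For $1\le n\le M+1$, (4.2) gives $\|x_n-x_{\pi(n)}\|\ge c\varepsilon$, and in particular $t_n>0$. By (4.1) and the definition of $\delta_X$,

$$t_n-t_{\pi(n)}\ge t_n\,\delta_X\Big(\frac{\|x_n-x_{\pi(n)}\|}{t_n}\Big)\ge\frac{\kappa(c\varepsilon)^p}{d_0^{\,p-1}}.$$

Since $t_n\le d_0$, each of the $M+2$ entries $x_0,\dots,x_{M+1}$ is at most $h$ generations below the initial entry. There are at most $M+1$ such entries, a contradiction. □

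**Remark 4.1.** With Example 3.4 and $R=\infty$, the list has one entry at each step, and Algorithm 4.1 is (1.2). So Theorem 4.1 contains [27, Theorem 4.2].

We compare with that theorem because the step-size bound of [27, Theorem 4.1] needs a correction for $m\ge2$. Take $X=Y=\mathbb R$, $m=2$, $A_i=I$, $C_i=Q_i=(-\infty,0]$ and $x_0=1$. The step $r_n=1/2$ permitted there gives $x_n=-1$ for all $n\ge1$, whereas $P_{\mathscr S}(x_0)=0$.

**Remark 4.2.** If every set is a union of $N$ convex sets, the MSSFP splits into $N^{2m}$ convex problems. With Example 3.1, the bound in (iii) is independent of $m$, and by Remark 3.1 it extends to infinitely many constraints.

When there are several nearest solutions, Algorithm 4.1 may keep moving between them. The next algorithm always settles on one solution. It also needs neither uniform convexity nor smoothness.

**Algorithm 4.2.** Choose $x_0\in X$ and $\eta>0$. The recursive procedure $\mathrm{Search}(D,R,j)$ takes an integer $j\ge0$, a positive integer multiple $R$ of $2^{-j}\eta$, and a closed convex set $D$ meeting $B_R$. It performs the following steps.

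1. Compute $y=P_Dx_0$, append $y$ to the sequence $\{x_n\}$, and compute $\mathcal H(y,R)$.
2. Let $r$ run in increasing order through the positive integer multiples of $2^{-j-1}\eta$, up to and including $R$. For each $r$, and for each $H\in\mathcal H(y,R)$ in turn, call $\mathrm{Search}(D\cap H,r,j+1)$ if $D\cap H$ meets $B_r$.
3. Return.

The algorithm calls $\mathrm{Search}(X,R,0)$ for $R=\eta,2\eta,3\eta,\dots$. Every loop waits for its current call to return before continuing.

**Lemma 4.2.** *Let $X$ be reflexive and strictly convex with the Kadec–Klee property. A call $\mathrm{Search}(D,R,j)$ returns if and only if $\mathscr S\cap D\cap B_R=\emptyset$.*

*If it does not return, it begins an infinite chain of non-returning calls $\mathrm{Search}(D_k,R_k,k)$, $k\ge j$, each made directly by the preceding one. The set $D_\infty=\bigcap_kD_k$ is then nonempty, and*

$$P_{D_\infty}x_0\in\mathscr S\cap D_k\cap B_{R_k}\qquad\text{for all }k\ge j. \tag{4.3}$$

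*Proof.* Suppose that some call returns although there is a point $z\in\mathscr S\cap D\cap B_R$. Among all such calls, choose one that appends the fewest terms, counting those of its subcalls. By (H1), $z\in H$ for some $H\in\mathcal H(y,R)$. The subcall $\mathrm{Search}(D\cap H,R,j+1)$ is therefore made. It returns and appends fewer terms, although $z\in\mathscr S\cap D\cap H\cap B_R$. This is a contradiction.

Now suppose that a call does not return. Its loops are finite, so one of its direct subcalls does not return. Repeating this argument gives the chain. With $y_k=P_{D_k}x_0$, we have

$$D_{k+1}=D_k\cap H_k,\qquad H_k\in\mathcal H(y_k,R_k),\qquad \|y_k-x_0\|\le R_k,\qquad R_{k+1}\le R_k.$$

By Lemma 2.4, $D_\infty\ne\emptyset$ and $y_k\to x^*:=P_{D_\infty}x_0$. Hence $x^*\in D_k\cap B_{R_k}$ for every $k$. Since $y_{k+1}\in H_k$, condition (H2) gives $c\,f(y_k)\le\|y_k-y_{k+1}\|\to0$. Thus $f(x^*)=0$. This proves (4.3), and in particular $\mathscr S\cap D\cap B_R\neq\emptyset$. □

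The lemma controls only the subsequence $\{y_k\}$. Between its terms, the algorithm may make long unsuccessful searches. The increasing order of the radii in step 2 forces the points of these searches to converge as well.

**Theorem 4.2.** *Let $X$ be reflexive and strictly convex with the Kadec–Klee property. Assume that the MSSFP is consistent and satisfies (A). For every $x_0\in X$, every $\eta>0$ and every cut rule, the whole sequence $\{x_n\}$ of Algorithm 4.2 converges strongly to a point $x^*\in\mathscr S$, and*

$$\|x^*-x_0\|\le d_0+\eta.$$

*If every cut has a single member, then $x^*$ is the unique nearest solution.*

*Proof.* Let $R_0$ be the least positive integer multiple of $\eta$ with $R_0\ge d_0$. By Lemmas 3.1 and 4.2, the calls $\mathrm{Search}(X,R,0)$ with $R<R_0$ return, and $\mathrm{Search}(X,R_0,0)$ does not. Let $\mathrm{Search}(D_k,R_k,k)$, $k\ge0$, be its chain, and put $x^*=P_{D_\infty}x_0$. By (4.3), $x^*\in\mathscr S$ and $\|x^*-x_0\|\le R_0\le d_0+\eta$.

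We claim that

$$R_k\le\|x^*-x_0\|+2^{-k}\eta\qquad(k\ge1). \tag{4.4}$$

Let $r$ be the least positive integer multiple of $2^{-k}\eta$ with $r\ge\|x^*-x_0\|$. Then $x^*\in\mathscr S\cap D_k\cap B_r$. Suppose that $r<R_k$. The call at level $k-1$ of the chain uses one fixed cut and runs through its radii in increasing order. So it called $\mathrm{Search}(D_k,r,k)$, and this call returned, before it called $\mathrm{Search}(D_k,R_k,k)$. This contradicts Lemma 4.2. Hence $R_k\le r$, which gives (4.4).

Once the $k$-th call of the chain has begun, every later term is produced inside it, and therefore lies in $D_k\cap B_{R_k}$. Thus $\{x_n\}$ lies eventually in each $D_k$, and by (4.4)

$$\limsup_n\|x_n-x_0\|\le\|x^*-x_0\|=d(x_0,D_\infty).$$

Lemma 2.4 gives $x_n\to x^*$.

Finally, suppose that every cut has a single member, and let $z\in\mathscr N$. Then $\|z-x_0\|\le\|x^*-x_0\|\le R_k$, so (H1) gives $z\in H_k$ for all $k$. Hence $z\in D_\infty$, and $z=x^*$ by the uniqueness of $P_{D_\infty}x_0$. □

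**Corollary 4.1.** *Let $X$ be any reflexive Banach space, and let the MSSFP be consistent and satisfy (A). For each $\eta>0$, Algorithm 4.2, run in a suitable equivalent norm, converges strongly to a solution $x^*$ with $\|x^*-x_0\|\le(1+\eta)d_0+\eta$ in the original norm.*

*Proof.* By Troyanski's theorem [24], $X$ has an equivalent locally uniformly convex norm $|\cdot|$, and we may assume $|\cdot|\le\|\cdot\|$. The norm $\|x\|_\eta=(\|x\|^2+\eta^2|x|^2)^{1/2}$ is again locally uniformly convex, so it is strictly convex and has the Kadec–Klee property. It satisfies $\|\cdot\|\le\|\cdot\|_\eta\le(1+\eta)\|\cdot\|$. Hence (H1) and (H2) remain true in the new norm, with the same continuous function $f$, and the proof of Theorem 4.2 applies. □

## 5. Sharpness of the results

A *method* is a deterministic rule which, in round $n\ge1$, chooses a query $q_n$, receives a reply, and announces a point $x_n$. Its choices may depend in any way on all replies received so far. In this section $x_0=0$.

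We first show that the tolerance in Theorem 4.2 is necessary, even in the setting of Example 3.1 with two convex pieces.

**Proposition 5.1.** *Let $X=Y$ be the Hilbert space $\ell^2\times\mathbb R$, and let $m=1$, $A=I$ and $C=\ell^2\times\{0\}$. Consider a method whose replies are $P_{Q^+}q_n$ and $P_{Q^-}q_n$. There are closed convex sets $Q^\pm$ such that the problem with $Q=Q^+\cup Q^-$ has exactly two solutions and the following holds: if $\{x_n\}$ converges weakly to one of them, then the other has strictly smaller norm.*

*Proof.* Write points as $(y,s)$ with $y=(y_0,y_1,\dots)$. Put $\sigma_0=1$. For $n\ge1$, put $\sigma_n=-1$ if the $y_0$-coordinate of $x_n$ is nonnegative, and $\sigma_n=1$ otherwise. For $\sigma=\pm1$ we construct

$$K_0^\sigma=\{(y,s):y_0=\sigma,\ s\ge0\},\qquad K_n^\sigma=K_{n-1}^\sigma\cap\{s\ge\varepsilon_n^\sigma|y_n-c_n^\sigma|\}.$$

In round $n$ we reply with $P_{K_n^\sigma}q_n$. We ensure that all replies given so far for the sign $\sigma$ lie in $K_n^\sigma$ and have positive last coordinate.

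*Choice of $c_n^\sigma$.* Let $I_l=(1-\frac1l,\,1-\frac1{l+1})$, and let $k_n$ be one plus the number of sign changes in $\sigma_0,\dots,\sigma_{n-1}$. Put $\bar u=(\bar y,\bar s)=P_{K_{n-1}^\sigma}q_n$. Choose $c_n^\sigma\ne\bar y_n$ so that

$$a_n^\sigma:=\sum_{j=1}^n(c_j^\sigma)^2\ \text{ lies in }\ \begin{cases}I_{2k_n},&\sigma=\sigma_{n-1},\\ I_{2k_n+1},&\sigma=-\sigma_{n-1}.\end{cases}$$

There are infinitely many such choices, because $a_{n-1}^\sigma$ lies in the required open interval or to its left.

*Choice of $\varepsilon=\varepsilon_n^\sigma$.* The finitely many earlier replies have positive last coordinate, so they remain in $K_n^\sigma$ for small $\varepsilon>0$. The point $w_\varepsilon=(\bar y,\bar s+\varepsilon|\bar y_n-c_n^\sigma|)$ lies in $K_n^\sigma$. Therefore $u_\varepsilon=P_{K_n^\sigma}q_n$ satisfies

$$\|u_\varepsilon-\bar u\|^2\le\|q_n-u_\varepsilon\|^2-\|q_n-\bar u\|^2\le\|q_n-w_\varepsilon\|^2-\|q_n-\bar u\|^2,$$

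and the right side tends to $0$ with $\varepsilon$. For small $\varepsilon$, the $y_n$-coordinate of $u_\varepsilon$ thus differs from $c_n^\sigma$, which forces its last coordinate to be positive. Fix such an $\varepsilon$.

Let $Q^\sigma=\bigcap_nK_n^\sigma$. This set contains every reply for $\sigma$, so all replies are the true projections onto $Q^\sigma$. The solutions are the two points $z^\sigma=((\sigma,c_1^\sigma,c_2^\sigma,\dots),0)$, and $\|z^\sigma\|^2=1+\lim_na_n^\sigma\le2$.

If $x_n\rightharpoonup z^\sigma$, then eventually $\sigma_n=-\sigma$ and $k_n$ equals a constant $k$. Since $a_n^\sigma$ is nondecreasing,

$$\lim_na_n^{-\sigma}\le\sup I_{2k}=\inf I_{2k+1}<\lim_na_n^\sigma.$$

Hence $\|z^{-\sigma}\|<\|z^\sigma\|$. □

So no single method can both converge to a solution on every consistent problem and find the nearest solution whenever it is unique. Algorithms 4.2 and 4.1 achieve these two goals separately. We next show that some information beyond metric projections is necessary under (A).

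**Proposition 5.2.** *Let $X=Y=\ell^2$, $m=1$ and $A=I$. Consider a method whose replies are the sets of all points nearest to $q_n$ in $C$ and in $Q$. There are compact sets $C,Q$ with $C\cap Q\ne\emptyset$ for which $\{x_n\}$ does not converge weakly to a solution.*

*Proof.* Fix a unit vector $e_0$. Call a unit vector *fresh* if it is orthogonal to $e_0$, to all fresh vectors chosen earlier, and to all queries made so far. For each sign $\sigma$ we keep a pair $(u,\varepsilon)$, initially $(\sigma e_0,1)$. To *mark* a pair, choose fresh vectors $e,e'$ in turn, add $u\pm\varepsilon e$ to $C$, and add $u\pm\varepsilon e'$ to $Q$. We begin by marking both initial pairs.

In round $n$, reply according to the finite sets built so far. Put $\sigma_n=-1$ if $\langle x_n,e_0\rangle\ge0$, and $\sigma_n=1$ otherwise. Replace the pair of sign $\sigma_n$ by $(u+\varepsilon v,\varepsilon/2)$, where $v$ is fresh, and mark it.

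At least one sign occurs infinitely often. For each such sign $\sigma$, the centres $u$ converge to a point $z^\sigma$ with $\langle z^\sigma,e_0\rangle=\sigma$. Add these limits to both $C$ and $Q$. The resulting sets are compact. Their intersection consists exactly of these limits, because each marked point has a nonzero component along a fresh vector orthogonal to the other set.

We check that the replies are correct. Let $(u,\varepsilon)$ be the pair of either sign at the time of the query $q$. Each of $C$ and $Q$ already contains a point whose squared distance from $q$ is at most $\|q-u\|^2+\varepsilon^2$. Every point added later for this sign, including the limit, has the form $u+w$ with $w\perp q-u$ and $\|w\|^2\ge\frac54\varepsilon^2$. It is therefore strictly farther from $q$.

If $x_n\rightharpoonup z^\sigma$, then eventually $\sigma_n=-\sigma$. This contradicts the fact that $\sigma$ occurs infinitely often. □

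Finally, we turn to the number of steps.

**Proposition 5.3.** *Let $2\le p<\infty$ and $\varepsilon>0$, and let $N\ge3$ and $h\ge1$ be integers. Consider problems in $X=\ell^p$ with arbitrary $m$, with $A_i=0$ and $Q_i=Y$, with each $C_i$ a union of at most $N$ half-spaces, and with $d_0=3\varepsilon h^{1/p}$. Let each reply be the cut formed by the half-spaces of a most violated $C_i$. A method that finds a point with $f\le\varepsilon$ on all these problems needs, in the worst case, at least*

$$(N-1)^{(d_0/(3\varepsilon))^p}-1$$

*queries.*

*Proof.* Put $b=N-1$. Assign distinct coordinates $x_w$ to the nonempty words $w$ of length at most $h$ over an alphabet of $b$ letters. Words of length $h$ are called leaves. With $a$ running over the letters, define

$$C_\varnothing=\bigcup_a\{x_a\ge3\varepsilon\},\qquad C_w=\{x_w\le0\}\cup\bigcup_a\{x_{wa}\ge3\varepsilon\}\quad(0<|w|<h),$$

and $C_w=\{x_w\le0\}$ for each leaf $w$. For a leaf $v$, let *problem $v$* be this system with $C_v$ replaced by $X$.

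Every solution of problem $v$ has coordinates at least $3\varepsilon$ along a path that ends in a leaf, and this leaf must be $v$. The vector equal to $3\varepsilon$ on the nonempty prefixes of $v$, and to $0$ elsewhere, is a solution. Hence $d_0=3\varepsilon h^{1/p}$.

In the same way, a point with $f\le\varepsilon$ has coordinates at least $2\varepsilon$ along a path to a leaf, while $x_w\le\varepsilon$ for all leaves $w\ne v$. Thus $x_v\ge2\varepsilon$, and no point has residual at most $\varepsilon$ for two different problems.

Answer each query with a most violated set of the full system, in which no leaf constraint has been replaced. After fewer than $b^h-1$ queries, at least two leaf constraints have never been returned. The replies are correct for both corresponding problems, so the announced point fails for one of them. □

These cuts have $c=1$, and $\ell^p$ is $p$-uniformly convex for $p\ge2$. Together with Theorem 4.1(iii), this shows that for $N\ge3$ and large $d_0/\varepsilon$, the logarithm of the worst-case number of such cuts is of order $(d_0/\varepsilon)^p\log N$, with constants depending only on $p$.
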